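# Prepositioning network design under correlated demand: A short proof of the copositive reformulation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Relief network design; Distributionally robust optimization; Copositive programming; Quadratic penalty

## Abstract

Relief supplies must be placed before a disaster, when little is known about demand beyond its first two moments. Zhang and Chen (2023) showed that the resulting distributionally robust location-inventory model is equivalent to a mixed-integer copositive program, provided that the moment matrix is interior to the completely positive cone. We give a short proof under the same assumption. It bounds unmet demand by a quadratic function and completes one square. It needs no completely positive lifting, no construction of worst-case distributions and no conic duality theorem. The proof also shows that three of the six groups of multipliers can be fixed in advance, with an explicit error that can be made arbitrarily small. The minimum over the multipliers is read as an infimum, and a one-road example shows that this reading is necessary.

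## 1. Introduction

An earthquake or an epidemic creates urgent demand in many neighbouring areas at once. A relief agency prepares by opening warehouses and stocking them, and it responds by shipping that stock to the affected areas. Demands in different areas tend to rise together, and past events are too few to reveal their joint distribution.

Zhang and Chen (2023) treat this problem by distributionally robust optimization (DRO). They evaluate a design by its largest expected shortage over all nonnegative demand distributions with a given mean and second-moment matrix. Their main theorem, Proposition 2 of that paper, replaces this supremum by a single copositive constraint of polynomial size.

The established way to prove such a result passes through a second conic program. One shows that a completely positive program represents the problem exactly, and then that it has no duality gap with the copositive program. In this paper, we compare the copositive program with the worst-case expectation directly. Our contributions are the following.

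1. We prove the reformulation for every road network, under the original assumption that the moment matrix is interior to the completely positive cone (see Proposition 1). We quote only the max-flow min-cut theorem and two textbook facts about convexity.
2. We show that the optimal value of the copositive program need not be attained (see Proposition 2).
3. Under the same assumption, we fix all multipliers of the network and binary constraints in closed form and bound the resulting error (see Corollary 1).

Section 2 discusses earlier proofs and the ideas we borrow. Section 3 states the model, the reformulation and two lemmas. Section 4 gives the example, Section 5 treats extensions, and Section 6 concludes. The Appendix contains the proofs, and Sections A.1–A.3 form the whole proof of the reformulation.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for an all-ones vector, $\|\cdot\|$ for the Euclidean norm, $\mathbb S^n$ for the symmetric $n\times n$ matrices, and $X\bullet Y=\operatorname{tr}(X^\top Y)$. A tilde marks a random vector. A symmetric matrix $C$ is copositive, written $C\succeq_{co}0$, if $w^\top Cw\ge0$ for all $w\ge0$. The completely positive cone consists of the finite sums of matrices $ww^\top$ with $w\ge0$.

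## 2. Literature review

### 2.1. Relief network design with limited demand information

Ni et al. (2018) chose locations and inventories with a min-max robust model. Nakao et al. (2017) studied network design with marginal moments. Wang and Chen (2020) approximated a moment-based blood supply model by a semidefinite program. Zhang and Chen (2023) kept both the cross moments and the nonnegative support, and obtained the exact reformulation studied here. Their proof is in an online supplement that we have not consulted. Their main text describes it as a minimum-cut formula, followed by the method of Natarajan et al. (2011) and a dualization.

### 2.2. Exactness proofs for conic reformulations

One approach works with distributions. Natarajan et al. (2011) lifted the joint moments of the data and of an optimal solution to a completely positive matrix. They decomposed that matrix, analysed its rank-one terms as in Burer (2009), and constructed distributions that reach the bound in the limit. A copositive formulation then requires a further strong duality argument. Kong et al. (2013) and Yan et al. (2018) applied this method to operations problems. Unluturk et al. (2026) also used decomposition to prove tightness of their bounds for maxima of random quadratics.

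A second approach dualizes the moment problem first. For Wasserstein ambiguity sets, Xu and Burer (2017) did so, applied Burer's theorem to the resulting quadratic subproblems, and then invoked conic duality. Their last step assumes a bounded support. Hanasusanto and Kuhn (2018) allowed unbounded supports, and also established exactness through a completely positive program.

Closest to our argument is the work on penalties. Arima et al. (2012) and Kim et al. (2016) moved the constraints of a quadratic program into one penalty term. Cifuentes et al. (2023) built nearly optimal copositive solutions in closed form for mixed-binary quadratic programs, using squared residuals and a local stability theorem. They require a bounded feasible region or a convex objective, and they show that a duality gap can occur otherwise. The quadratic subproblem here meets neither condition, since it has a bilinear term and demand is unbounded.

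We take the squared-residual multipliers from this last line of work. We take the quadratic majorant from classical moment duality (Isii, 1962; Shapiro, 2001), whose standard proof we include. Our addition is the link between the two: an optimal shipment bounds the gain from violating the cut equations by total demand times the residual. That bound and one square replace both Burer's representation and conic duality.

## 3. Relief network design problem

### 3.1. The model

There are $m$ candidate warehouses, $n$ demand nodes and a set of roads $\mathcal E\subseteq[m]\times[n]$. A design consists of inventories $y$ and opening decisions $z$ in
$$
\mathcal Y=\{(y,z)\in\mathbb R^m_+\times\{0,1\}^m: y\le Uz\},
$$
where $U>0$. Once demand $d\in\mathbb R^n_+$ is known, shipments $t$ are chosen to minimize unmet demand:
$$
g(y,d)=\min_{t\in\mathbb R_+^{\mathcal E}}\Big\{\mathbf 1^\top d-\sum_{(i,j)\in\mathcal E}t_{ij}\;:\;\sum_{i:(i,j)\in\mathcal E}t_{ij}\le d_j\ \ \forall j,\quad \sum_{j:(i,j)\in\mathcal E}t_{ij}\le y_i\ \ \forall i\Big\}.\tag{1}
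$$
In particular, $0\le g(y,d)\le\mathbf 1^\top d$.

Let $\mathcal F(\mu,\Sigma)$ be the set of distributions on $\mathbb R^n_+$ with $\mathbb E[\tilde d]=\mu$ and $\mathbb E[\tilde d\tilde d^\top]=\Sigma$. With setup costs $f$, holding costs $h$ and a weight $\kappa\ge0$, the design problem is
$$
\min_{(y,z)\in\mathcal Y}\ \kappa(f^\top z+h^\top y)+L(y),\qquad L(y)=\sup_{\mathbb P\in\mathcal F(\mu,\Sigma)}\mathbb E_{\mathbb P}[g(y,\tilde d)].\tag{2}
$$

### 3.2. The conic reformulation

The cuts of the network are described by the binary solutions of
$$
v_j-u_i+s^\dagger_{ij}=0\ \ \big((i,j)\in\mathcal E\big),\qquad u_i+u_i^\dagger=1\ \ (i\in[m]),\qquad v_j+v_j^\dagger=1\ \ (j\in[n]).\tag{3}
$$
This system has $M=m+n+|\mathcal E|$ equations in the $N=2m+2n+|\mathcal E|$ variables $x=(v,u,s^\dagger,u^\dagger,v^\dagger)$. We write it as $Ax=b$, with rows $a_k^\top x=b_k$. Define $\hat y\in\mathbb R^N$ and $J\in\mathbb R^{N\times n}$ by $\hat y^\top x=y^\top u$ and $J^\top x=v$.

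For multipliers
$$
\pi=(\alpha,\beta,\theta,\tau,\xi,\Xi)\in\mathbb R^M\times\mathbb R^M\times\mathbb R^N\times\mathbb R\times\mathbb R^n\times\mathbb S^n,
$$
let
$$
\Phi(\pi)=\sum_{k\in[M]}(b_k\alpha_k+b_k^2\beta_k)+\tau+2\mu^\top\xi+\Sigma\bullet\Xi
$$
and
$$
C(y,\pi)=\begin{pmatrix}
\tau&\xi^\top&\tfrac12(A^\top\alpha-\theta+\hat y)^\top\\
\xi&\Xi&-\tfrac12J^\top\\
\tfrac12(A^\top\alpha-\theta+\hat y)&-\tfrac12J&\sum_{k}\beta_ka_ka_k^\top+\operatorname{Diag}(\theta)
\end{pmatrix}.
$$

**Proposition 1** (*Reformulation*; Zhang and Chen, 2023, Proposition 2)**.** *Suppose that $\begin{pmatrix}1&\mu^\top\\ \mu&\Sigma\end{pmatrix}$ is an interior point of the completely positive cone in $\mathbb S^{1+n}$. Then, for every $y\in\mathbb R^m_+$,*
$$
L(y)=\inf_\pi\{\Phi(\pi):C(y,\pi)\succeq_{co}0\}.\tag{4}
$$
*Consequently, problem (2) is equivalent to*
$$
\inf_{y,z,\pi}\big\{\kappa(f^\top z+h^\top y)+\Phi(\pi)\;:\;C(y,\pi)\succeq_{co}0,\ (y,z)\in\mathcal Y\big\}.\tag{CO}
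$$
*That is, after the infimum over $\pi$ is taken, the two problems assign the same cost to every design. They therefore have the same optimal value and the same optimal designs.*

The matrix $C(y,\pi)$ is the sum of the two matrices in the original statement. Our version differs from the printed one in three ways.

- The first-stage cost is printed there as $f^\top y+h^\top z$, a misprint for the cost in (2). Identity (4) does not involve this term.
- We take $\Xi$ symmetric, since only its symmetric part affects the objective and the quadratic form.
- We write "inf" for "min". Section 4 shows that attainment can fail.

### 3.3. Construction of the multipliers

The copositive constraint concerns the polynomial $Q(d,x)=w^\top C(y,\pi)w$, where $w=(1,d,x)$. Expanding gives
$$
\begin{aligned}
Q(d,x)={}&\tau+2\xi^\top d+d^\top\Xi d-(d^\top v-y^\top u)\\
&+\sum_{k\in[M]}\big(\alpha_ka_k^\top x+\beta_k(a_k^\top x)^2\big)+\sum_{l\in[N]}\theta_l(x_l^2-x_l).
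\end{aligned}\tag{5}
$$
The positive multiples of the vectors $(1,d,x)$ with $d,x\ge0$ are dense in the nonnegative orthant. Hence, as in Hanasusanto and Kuhn (2018),
$$
C(y,\pi)\succeq_{co}0\iff Q(d,x)\ge0\ \text{ for all }d\ge0,\ x\ge0.\tag{6}
$$

Condition (6) involves every $x\ge0$, whether or not it describes a cut. The first lemma controls all such points.

**Lemma 1** (*Cut bound*)**.** *Let $y\ge0$ and $d\ge0$.*

*(a) Every $x\in\mathbb R^N_+$ satisfies $d^\top v-y^\top u\le g(y,d)+(\mathbf 1^\top d)\,\|Ax-b\|$.*

*(b) Some $x\in\{0,1\}^N$ with $Ax=b$ satisfies $d^\top v-y^\top u=g(y,d)$.*

Part (a) is weak linear programming duality with the residual retained. Part (b) is the usual minimum-cut formula (see also Simchi-Levi and Wei, 2015). The second lemma is classical moment duality, and it is the only place where the interior assumption enters.

**Lemma 2** (*Quadratic majorant*)**.** *Under the assumption of Proposition 1, $\mathcal F(\mu,\Sigma)$ is nonempty. Moreover, for each $y\ge0$ there is a quadratic $q(d)=\tau_0+2\xi_0^\top d+d^\top\Xi_0d$, with $\Xi_0\in\mathbb S^n$, such that*
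$$
q(d)\ge g(y,d)\ \text{ for all }d\ge0,\qquad \tau_0+2\mu^\top\xi_0+\Sigma\bullet\Xi_0=L(y).
$$

For $\lambda>0$, we define the multipliers $\pi_\lambda$ by
$$
\alpha=-2\lambda b,\quad\beta=\lambda\mathbf 1,\quad\theta=0,\quad\tau=\tau_0+\lambda\|b\|^2,\quad\xi=\xi_0,\quad\Xi=\Xi_0+\frac{\mathbf 1\mathbf 1^\top}{4\lambda}.\tag{7}
$$
They add two terms to $q(d)$, namely $\lambda\|Ax-b\|^2$ and $(\mathbf 1^\top d)^2/(4\lambda)$. Together, these dominate the error in Lemma 1(a). The first term costs nothing in the objective, and the cost of the second vanishes as $\lambda$ grows.

## 4. Analytical example

The limit $\lambda\to\infty$ reflects a property of Model (CO) itself.

**Proposition 2** (*Non-attainment*)**.** *Consider one warehouse joined by a road to one demand node, with $\mu=1$, $\Sigma=2$, $\kappa=1$ and $f=h=2$. The assumption of Proposition 1 holds and (CO) has value $1$, but no feasible point attains this value.*

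Thus Proposition 1 cannot be strengthened to assert that optimal multipliers always exist. Cifuentes et al. (2023) found the same phenomenon in the copositive dual of a stable set problem.

## 5. Extensions

### 5.1. Fixed multipliers

The values of $\alpha$, $\beta$ and $\theta$ in (7) depend on neither the design nor the moments. These $2M+N$ variables can therefore be set before solving the model.

**Corollary 1** (*Error bound*)**.** *Under the assumption of Proposition 1, let $Z^*$ be the optimal value of (2). For $\lambda>0$, let $Z_\lambda$ be the value of (CO) with $\alpha=-2\lambda b$, $\beta=\lambda\mathbf 1$ and $\theta=0$. Then*
$$
Z^*\le Z_\lambda\le Z^*+\frac{\mathbf 1^\top\Sigma\mathbf 1}{4\lambda}.
$$

The numerator is the second moment of total demand, so the bound does not depend on the roads or the costs. It applies to the exact copositive cone. We make no such claim for semidefinite approximations of that cone.

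### 5.2. Multiple materials and capacitated warehouses

Identity (4) holds separately for each $y\ge0$. It can thus be substituted into a model with any first-stage costs and constraints, including the capacitated model of Zhang and Chen (2023). Their multi-material objective contains one worst-case expectation per material. Applying (4) to each gives an exact reformulation, provided that every material's moment matrix satisfies the interior assumption.

## 6. Conclusion

We proved the copositive reformulation of the relief network design problem directly, under its original interior assumption. A minimum cut shows that every feasible choice of multipliers bounds the worst-case shortage from above. A quadratic majorant and one completed square show that these bounds are arbitrarily tight. A question for further work is how much accuracy the fixed multipliers lose when the copositive cone is replaced by a semidefinite approximation.

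## Appendix A. Proofs

We use three standard facts.

- **(F1)** In a finite network with capacities in $[0,\infty]$ and some source-sink cut of finite capacity, the maximum flow equals the minimum cut capacity (Ford and Fulkerson, 1956).
- **(F2)** A convex set in a Euclidean space has the same interior as its closure (Rockafellar, 1970, Theorem 6.3).
- **(F3)** Let $V$ be a real-valued concave function on a convex set $D$ in a Euclidean space, and let $p$ be interior to $D$. Then some affine function is at least $V$ on $D$ and equals $V$ at $p$ (Rockafellar, 1970, Theorem 23.4).

### A.1. Proof of Lemma 1

(a) Put $\rho=\|Ax-b\|$. The slack variables in (3) are nonnegative, so $v_j\le1+\rho$ for all $j$, and $v_j-u_i\le\rho$ for all $(i,j)\in\mathcal E$.

Let $t$ be optimal in (1), and let $e_j=d_j-\sum_it_{ij}\ge0$ be the shortage at node $j$. Then $\sum_je_j=g(y,d)$. Since $u\ge0$ and $y_i\ge\sum_jt_{ij}$,
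$$
\begin{aligned}
d^\top v-y^\top u&\le\sum_je_jv_j+\sum_{(i,j)\in\mathcal E}t_{ij}(v_j-u_i)\\
&\le(1+\rho)\sum_je_j+\rho\sum_{(i,j)\in\mathcal E}t_{ij}=g(y,d)+\rho\,\mathbf 1^\top d.
\end{aligned}
$$

(b) Join a source to each warehouse $i$ with capacity $y_i$, join each demand node $j$ to a sink with capacity $d_j$, and give each road infinite capacity. The maximum flow is $\mathbf 1^\top d-g(y,d)$.

Take a minimum cut, and let $u$ and $v$ indicate the warehouses and demand nodes on its sink side. Its capacity is finite, so $v_j\le u_i$ on every road. Hence $(v,u)$ extends to a binary solution of (3). The capacity of the cut is $y^\top u+d^\top(\mathbf 1-v)$, and (F1) gives the claim. ∎

In particular, $g(y,\cdot)$ is a maximum of finitely many affine functions, and so is measurable.

### A.2. Proof of Lemma 2

Let $D=\{(\mu',\Sigma')\in\mathbb R^n\times\mathbb S^n:\mathcal F(\mu',\Sigma')\ne\emptyset\}$. We first check that $(\mu,\Sigma)$ is interior to $D$. Let $K$ be the set of finite nonnegative combinations of the matrices $\binom1d\binom1d^{\!\top}$ with $d\ge0$. This set is convex and dense in the completely positive cone. By (F2), the given moment matrix is interior to $K$. If a member of $K$ has top-left entry $1$, its weights sum to $1$, so it is the moment matrix of a distribution on $\mathbb R^n_+$. Hence $(\mu,\Sigma)$ is interior to $D$.

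On $D$, define
$$
V(\mu',\Sigma')=\sup_{\mathbb P\in\mathcal F(\mu',\Sigma')}\mathbb E_{\mathbb P}[g(y,\tilde d)]\in[0,\mathbf 1^\top\mu'].
$$
Mixing distributions shows that $D$ is convex and $V$ is concave. By (F3), some affine function $\tau_0+2\xi_0^\top\mu'+\Xi_0\bullet\Sigma'$ is at least $V$ on $D$ and equals $L(y)$ at $(\mu,\Sigma)$. The point mass at $d\ge0$ has moments $(d,dd^\top)$, so
$$
g(y,d)\le V(d,dd^\top)\le\tau_0+2\xi_0^\top d+d^\top\Xi_0d.\qquad∎
$$

### A.3. Proof of Proposition 1

*The infimum is at least $L(y)$.* Let $C(y,\pi)\succeq_{co}0$. For any $d\ge0$, insert the vector $x$ of Lemma 1(b) into (5). Since $Ax=b$, $x_l^2=x_l$ and $Q(d,x)\ge0$, we obtain
$$
g(y,d)\le\sum_k(b_k\alpha_k+b_k^2\beta_k)+\tau+2\xi^\top d+d^\top\Xi d.
$$
The right side has expectation $\Phi(\pi)$ under every $\mathbb P\in\mathcal F(\mu,\Sigma)$. Thus $L(y)\le\Phi(\pi)$.

*The infimum is at most $L(y)$.* Take $q$ from Lemma 2 and $\pi_\lambda$ from (7). For $d,x\ge0$, put $\rho=\|Ax-b\|$. By (5), Lemma 1(a) and $q(d)\ge g(y,d)$,
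$$
\begin{aligned}
Q(d,x)&=q(d)-(d^\top v-y^\top u)+\lambda\rho^2+\frac{(\mathbf 1^\top d)^2}{4\lambda}\\
&\ge-\rho\,\mathbf 1^\top d+\lambda\rho^2+\frac{(\mathbf 1^\top d)^2}{4\lambda}
=\lambda\Big(\rho-\frac{\mathbf 1^\top d}{2\lambda}\Big)^2\ge0.
\end{aligned}
$$
So $C(y,\pi_\lambda)\succeq_{co}0$ by (6). The objective value is
$$
\Phi(\pi_\lambda)=(-2\lambda+\lambda+\lambda)\|b\|^2+L(y)+\frac{\mathbf 1^\top\Sigma\mathbf 1}{4\lambda}=L(y)+\frac{\mathbf 1^\top\Sigma\mathbf 1}{4\lambda}.\tag{8}
$$
Letting $\lambda\to\infty$ proves (4). Adding $\kappa(f^\top z+h^\top y)$ to both sides of (4), for each $(y,z)\in\mathcal Y$, gives the equivalence of (2) and (CO). ∎

### A.4. Proof of Proposition 2

Every symmetric matrix near $\begin{pmatrix}1&1\\1&2\end{pmatrix}$ is positive definite with positive entries. Its $2\times2$ Cholesky factor is then nonnegative, so the interior assumption holds.

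Opening the warehouse costs at least $2$, while leaving it closed costs $L(0)=\mu=1$. By Proposition 1, (CO) has value $1$, and a point attaining it must have $y=z=0$ and $\Phi(\pi)=1$. Suppose that such a point exists.

Let $x_\varepsilon=(v,u,s^\dagger,u^\dagger,v^\dagger)=(1+\varepsilon,1,0,0,0)$. The vector $x_0$ is a binary solution of (3), and the unit exponential distribution belongs to $\mathcal F(1,2)$. By (5), $Q(\tilde d,x_0)$ has expectation $\Phi(\pi)-1=0$ under this distribution. As $Q(\cdot,x_0)$ is continuous and nonnegative on $\mathbb R_+$, it vanishes there.

For every $d\ge0$, the point $\varepsilon=0$ therefore minimizes $Q(d,x_\varepsilon)$ over $\varepsilon\ge-1$, and the derivative in $\varepsilon$ is zero at that point. By (5), this derivative equals $c-d$ for a constant $c$ independent of $d$. It cannot vanish for every $d\ge0$, a contradiction. ∎

### A.5. Proof of Corollary 1

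Fixing variables cannot lower the value of (CO), so $Z_\lambda\ge Z^*$ by Proposition 1. For every $(y,z)\in\mathcal Y$, Section A.3 shows that $(y,z,\pi_\lambda)$ is feasible in the restricted problem. By (8), its cost exceeds the cost of $(y,z)$ in (2) by $\mathbf 1^\top\Sigma\mathbf 1/(4\lambda)$. Taking the infimum over $\mathcal Y$ gives the upper bound. ∎
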